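# Sparse Model Identification at the Exact Signal Threshold for Ultra-high-dimensional Additive Partially Linear Models

Claude

*Autonomous unpublished manuscript*

*Abstract:* In an additive partially linear model (APLM), a continuous covariate may be irrelevant, purely linear, purely nonlinear, or have both a linear and a nonlinear effect. Li, Wang and Nettleton (2018) stated a consistency theorem for this four-way classification with a fixed number of signals of fixed size. We give a two-stage convex procedure that recovers the whole structure with polynomially many vanishing signals. For a fixed number of fixed signals, it allows the log dimension to be $o(n)$. We determine, including the leading constant, how large the linear part of a nonlinear effect must be for identification to be possible. The threshold is attained for all marginal densities bounded above and below, without knowledge or smoothness of those densities. For $s$ twice differentiable components and smooth densities it has order $(\ln s/n)^{2/5}$, and its worst-case exponent changes when the densities have Hölder smoothness below $3/5$. The range of sparsity in which the threshold holds is optimal up to logarithms. We also show that the earlier estimator can misclassify a purely nonlinear effect under its stated assumptions.

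*Key words and phrases:* Average derivative, minimax linear weights, modulus of continuity, sharp threshold, structure identification, variable selection.

## 1 Introduction

Additive partially linear models (APLMs) let some predictors act linearly and others through smooth univariate functions. They are often used when discrete and continuous predictors occur together and far outnumber the subjects. The data are $n$ independent copies of $(Y,\mathbf Z,\mathbf X)$, where

$$
Y=\mu+\sum_{k=1}^{p_1}\alpha_kZ_k+\sum_{\ell=1}^{p_2}\phi_\ell(X_\ell)+\varepsilon,\qquad \mathrm E\phi_\ell(X_\ell)=0. \tag{1}
$$

Structure identification asks which terms in (1) are present and what form each one takes.

Most of the literature sorts the $\phi_\ell$ into three classes: zero, linear and nonlinear. Zhang, Cheng and Liu (2011) and Huang, Wei and Ma (2012) treat fixed dimension. Lian, Liang and Ruppert (2015) treat high dimension. Lian et al. (2014) allow dimension of order $\exp\{n^{d/(2d+1)}\}$ for a fixed number of components of smoothness $d$. Lou et al. (2016) prove a prediction bound for a convex formulation. For separating zero from nonzero components in Gaussian white noise, sharp results are given by Butucea and Stepanova (2017).

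Li, Wang and Nettleton (2018), hereafter LWN, ask for more. They also decide whether a nonlinear component has a linear part, whose slope is $\beta_\ell=\mathrm E\phi_\ell'(X_\ell)$. Their Theorem 1 asserts that an adaptive group LASSO, called SMILE, recovers the resulting four active sets. It assumes fixed sparsity and signals bounded away from zero, and their tuning allows $\ln p_1=o(n^{1/2})$ and $\ln p_2=o(n^{1/6})$. Appendix A shows that the theorem, as stated, fails for this additional decision.

The decision is difficult because the design density does not vanish at the ends of its support. The average derivative is then not continuous in $L_2$. The root-$n$ theory of Newey and Stoker (1993) and Hirshberg and Wager (2021) does not apply, and $L_2$ error bounds for $\phi_\ell$ do not give the correct rate for $\beta_\ell$.

We prove the conclusion of LWN's theorem, for a different procedure, in a much larger range.

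1. All four active sets are recovered with growing sparsity and vanishing signals (Theorem 1). With fixed sparsity and fixed signals, $\ln(p_1+p_2)=o(n)$ suffices (Corollary 1).
2. The condition on the slopes of nonlinear components is exact. Our procedure succeeds at $1+\epsilon$ times an explicit threshold, and every procedure fails at $1-\epsilon$ times that threshold (Theorem 2).
3. For smooth densities, the threshold depends on the design only through the two endpoint values of a marginal density. For rough densities it can be polynomially larger, and we find the critical smoothness (Theorem 3).
4. The sparsity range in which the threshold holds cannot be enlarged beyond logarithmic factors (Theorem 4).

To our knowledge, neither the rate nor the constant was previously known for this classification problem.

Several tools are borrowed. Our first stage is a standard thresholded group LASSO, analysed as in Bickel, Ritov and Tsybakov (2009). Minimax linear weights and their duality with a modulus of continuity come from Donoho (1994); see also Armstrong and Kolesár (2018) and Hirshberg and Wager (2021). The rescaling used to evaluate the modulus is that of Donoho and Low (1992). The sum of two square-root logarithms in the threshold is familiar from Gaussian sequence models (Butucea et al., 2018). Perturbing the design and the regression function with the same signs, as in Theorem 4, follows Robins et al. (2009). The main new step shows that the empirical modulus of an additive model with polynomially many dependent components is asymptotically no larger than a univariate population modulus.

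Section 2 describes the procedure and states the identification theorem. Section 3 treats optimality, Section 4 implementation, and Section 5 the remaining limitations. Appendix A contains the counterexample, and Appendix B the assumptions and proofs.

## 2 Methodology

### 2.1 Model Setup

Let $X_\ell$ have density $f_\ell$ on $[0,1]$, and put $p=p_1+p_2\ge2$. As in LWN, write

$$
\phi_\ell(x)=\beta_\ell(x-\mathrm EX_\ell)+g_\ell(x),\qquad \mathrm Eg_\ell(X_\ell)=\mathrm Eg_\ell'(X_\ell)=0, \tag{2}
$$

so that $\beta_\ell=\mathrm E\phi_\ell'(X_\ell)$. The sets to be identified are

$$
\begin{aligned}
\mathcal S_z&=\{k:\alpha_k\ne0\},&\mathcal S_{PL}&=\{\ell:\beta_\ell\ne0,\ g_\ell\equiv0\},\\
\mathcal S_{LN}&=\{\ell:\beta_\ell\ne0,\ g_\ell\not\equiv0\},&\mathcal S_{PN}&=\{\ell:\beta_\ell=0,\ g_\ell\not\equiv0\}.
\end{aligned}
$$

Let $\mathcal S_N=\mathcal S_{LN}\cup\mathcal S_{PN}$.

We write $\|\cdot\|$ for the $L_2(P)$ norm, $\|\cdot\|_2$ for the Lebesgue $L_2[0,1]$ norm, and $|\cdot|$ for the Euclidean norm. The sample mean, inner product and norm are $\mathrm E_n$, $\langle\cdot,\cdot\rangle_n$ and $\|\cdot\|_n$. The nonlinearity of a function is measured by $\nu(\phi)=\inf_{a,b}\|\phi-a-bx\|_2$.

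Fix an integer $d\ge2$ and put $r=d/(2d+1)$. LWN's setting is $d=2$. Let $\mathcal W(L)$ be the class of functions on $[0,1]$ whose derivative of order $d-1$ is $L$-Lipschitz. The threshold is expressed through the univariate modulus

$$
\omega_f(\delta)=\sup\Big\{\int_0^1u'f:\ u\in\mathcal W(2L),\ \int_0^1u^2f\le\delta^2\Big\},\qquad \omega_\ell=\omega_{f_\ell}. \tag{3}
$$

By scaling, $\omega_f(a\delta)\le a\,\omega_f(\delta)$ for $a\ge1$.

### 2.2 Spline Basis Approximation and Group LASSO

For $N$ a power of two, let $\mathcal P_N$ be the space of piecewise polynomials of degree less than $d$ on $N$ equal cells. Products of the first $N$ Walsh functions with cellwise normalized Legendre polynomials form an orthonormal basis of $\mathcal P_N$ in $L_2[0,1]$. This basis contains the constant $1$ and is bounded by $\sqrt{2d-1}$. Let $\mathbf B(x)$ collect its other $dN-1$ elements.

The first stage computes a minimizer $(\tilde\mu,\tilde{\boldsymbol\alpha},\tilde{\mathbf b})$ of

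$$
\Big\|Y-\mu-\boldsymbol\alpha^\top\mathbf Z-\sum_\ell\mathbf b_\ell^\top\mathbf B(X_\ell)\Big\|_n^2+2\lambda_n\Big(\sum_k|\alpha_k|+\sum_\ell|\mathbf b_\ell|\Big). \tag{4}
$$

For a cut-off $\tau_n$, set

$$
\widehat{\mathcal S}_z=\{k:|\tilde\alpha_k|>\tau_n\},\quad
\widehat{\mathcal S}_N=\{\ell:\nu(\tilde{\mathbf b}_\ell^\top\mathbf B)>\tau_n\},\quad
\widehat{\mathcal S}_{PL}=\{\ell\notin\widehat{\mathcal S}_N:\sqrt{12}\,|\tilde{\mathbf b}_\ell|>\tau_n\}.
$$

### 2.3 Minimax Weights for the Linear Parts

Let $\mathcal M(L)$ consist of the expressions

$$
m=a_0+\sum_{k\in\widehat{\mathcal S}_z}a_kZ_k+\sum_{j\in\widehat{\mathcal S}_{PL}}a_j'X_j+\sum_{j\in\widehat{\mathcal S}_N}u_j(X_j),\qquad u_j\in\mathcal W(L),
$$

with arbitrary real coefficients. For $\ell\in\widehat{\mathcal S}_N$ and $w\in\mathbb R^n$, define

$$
\mathrm{Bias}_\ell(w)=\sup_{m\in\mathcal M(L)}\big|\langle w,m\rangle_n-\mathrm E_nu_\ell'(X_\ell)\big|. \tag{5}
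$$

Let $\sigma$ be the sub-Gaussian scale of the errors. Choose $t_0,t_1\in[1,\ln n]$ and put $\delta_n=\sigma(t_0+t_1)/\sqrt n$. Let $\hat w_\ell$ minimize

$$
Q_\ell(w)=2\,\mathrm{Bias}_\ell(w)+\delta_n\|w\|_n \tag{6}
$$

to within $1/n$, using only the covariates and the selected sets. Put $\hat\beta_\ell=\langle\hat w_\ell,Y\rangle_n$. Assign $\ell$ to $\widehat{\mathcal S}_{LN}$ if

$$
|\hat\beta_\ell|>\mathrm{Bias}_\ell(\hat w_\ell)+\frac{\sigma t_0\|\hat w_\ell\|_n+\ln n}{\sqrt n}, \tag{7}
$$

and to $\widehat{\mathcal S}_{PN}$ otherwise. The procedure estimates no density and does not split the sample.

We use the following sparsity condition.

**(C1)** (*Sparsity*) At most $s$ covariates are relevant, where $1\le s\le p$. Moreover, $|\alpha_k|\ge2\tau_n$ on $\mathcal S_z$, $|\beta_\ell|\ge2\tau_n$ on $\mathcal S_{PL}$, and $\nu(\phi_\ell)\ge2\tau_n$ on $\mathcal S_N$.

Conditions (C2)–(C6) are stated in Appendix B.1. They require sub-Gaussian errors, smooth components, a sparse Riesz condition, weak dependence at high frequencies, and suitable tuning of (4). The design conditions hold for well-conditioned Gaussian copulas with arbitrary marginal densities bounded above and below. Throughout, $A$ denotes a sufficiently large constant.

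**Theorem 1.** *Suppose that (C1)–(C4) and (C6) hold, and that $|\mathcal S_{PN}|e^{-t_0^2/2}+|\mathcal S_{LN}|e^{-t_1^2/2}\to0$. Then*

$$
\Pr\big(\widehat{\mathcal S}_z=\mathcal S_z,\ \widehat{\mathcal S}_{PL}=\mathcal S_{PL},\ \widehat{\mathcal S}_{LN}=\mathcal S_{LN},\ \widehat{\mathcal S}_{PN}=\mathcal S_{PN}\big)\to1 \tag{8}
$$

*in each of the following cases.*

*(i) Condition (C5) holds, $|\beta_\ell|\ge(1+\epsilon)\,\omega_\ell(\delta_n)$ on $\mathcal S_{LN}$ for a fixed $\epsilon>0$, and*

$$
s\ln n=O\big(n^{(2d-1)/(2d+1)}\big). \tag{9}
$$

*(ii) The quantity $\Delta_n=\sqrt s\,(s\ln n/n)^d$ tends to zero, and $|\beta_\ell|\ge A\,\omega_\ell(\delta_n+\Delta_n)$ on $\mathcal S_{LN}$.*

The model may change arbitrarily with $n$, so the convergence is uniform over the models allowed.

Suppose $|\mathcal S_{PN}|\le s_0$ and $|\mathcal S_{LN}|\le s_1$, where $1\le s_0,s_1\le n$ and $s_0s_1\to\infty$. Take $t_j=\sqrt{2\ln s_j}+\{\ln(s_0s_1)\}^{1/4}$. Then part (i) holds with $\delta_n$ in the signal condition replaced by the asymptotically equivalent quantity

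$$
\delta_n^*=\sigma\big(\sqrt{2\ln s_0}+\sqrt{2\ln s_1}\big)/\sqrt n. \tag{10}
$$

The next result concerns signals of fixed size, as in LWN.

**Corollary 1.** *Suppose that (C2)–(C4) hold and at most $s\le p$ covariates are relevant. Suppose that every nonzero $|\alpha_k|$, $|\beta_\ell|$ and $\|g_\ell\|$ exceeds a positive constant. If*

$$
s^{1+1/(2d)}\ln^2(2s)\ln p=o(n),
$$

*then (8) holds for suitable tuning parameters. For bounded $s$, this only requires $\ln p=o(n)$.*

## 3 Optimality of the Threshold

The next theorem shows that $\omega_\ell(\delta_n^*)$ is the exact threshold. It applies even when the covariate distribution and $\mathcal S_N$ are known.

**Theorem 2.** *Fix $\epsilon\in(0,1)$ and a sequence of covariate distributions satisfying (C4) and (C5). Let the errors be $N(0,\sigma^2)$, and let $s_0,s_1\ge1$ satisfy $s_0+s_1\le\min(s,p_2,n)$. Let $\Theta(\delta)$ be the class of models satisfying (C3) such that*

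- *$\mathcal S_z=\mathcal S_{PL}=\emptyset$, $\mathcal S_N=\{1,\dots,s_0+s_1\}$ and $|\mathcal S_{LN}|=s_1$;*
- *$\nu(\phi_\ell)\ge\epsilon L/200$ on $\mathcal S_N$, and $|\beta_\ell|\ge(1-\epsilon)\,\omega_\ell(\delta)$ on $\mathcal S_{LN}$.*

*Put $\pi_n(\delta)=\sup_{\widehat{\mathcal S}}\inf_{\Theta(\delta)}\Pr(\widehat{\mathcal S}=\mathcal S_{LN})$, where the supremum is over all procedures.*

*(i) If $s_0s_1\to\infty$, then $\pi_n(\delta_n^*)\to0$.*

*(ii) For every fixed $t>0$, $\limsup_n\pi_n(\sigma t/\sqrt n)<1$.*

Part (ii) is the converse for bounded sparsity, where Theorem 1 lets $t_0$ and $t_1$ diverge arbitrarily slowly.

To evaluate the threshold, define

$$
K_d=\sup\Big\{\psi(0):\ \psi\text{ has compact support in }[0,\infty),\ \psi^{(d-1)}\text{ is 1-Lipschitz},\ \int_0^\infty\psi^2\le1\Big\}.
$$

This is the extremal problem for estimation at a boundary point. See Gao (2018) for $d=2$.

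**Theorem 3.** *Consider densities with $C_0^{-1}\le f\le C_0$, where $C_0>1$. Let $\mathcal H_\gamma$ be the set of those that are Hölder continuous with exponent $\gamma\in(0,1]$ and a fixed positive constant.*

*(i) For every such $f$ and $0<\delta\le1$, we have $c\,\delta^{2r}\le\omega_f(\delta)\le C\delta^{1-1/d}$.*

*(ii) If $\gamma>(d+1)/(2d+1)$, then uniformly over $\mathcal H_\gamma$, as $\delta\to0$,*

$$
\omega_f(\delta)=\{1+o(1)\}\,K_d\,(2L)^{1-2r}\{f(0)+f(1)\}^{1-r}\delta^{2r}.
$$

*(iii) If $\gamma\le(d+1)/(2d+1)$, then $\sup_{f\in\mathcal H_\gamma}\omega_f(\delta)\asymp\delta^{(d-1+\gamma)/d}$ as $\delta\to0$.*

LWN assume $d=2$ and continuously differentiable densities. If $s_0\asymp s_1\asymp s\to\infty$, the exact threshold in that setting is

$$
K_2\,(2L)^{1/5}\{f_\ell(0)+f_\ell(1)\}^{3/5}\Big(\frac{8\sigma^2\ln s}{n}\Big)^{2/5}. \tag{11}
$$

It involves neither $p$ nor the dependence among the covariates. For $\gamma<3/5$, the worst-case order becomes $(\ln s/n)^{(1+\gamma)/4}$.

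Finally, a restriction such as (9) is necessary.

**Theorem 4.** *Let $n^{(2d-1)/(2d+1)}\le s\le\min(n,p_2)$ and $b_n=o\{(sn^{-4r})^r\}$. There are classes of models satisfying (C2)–(C5), with normal errors and uniform marginals, in which*

$$
\mathcal S_N=\{1,\dots,s\},\qquad \nu(\phi_\ell)\ge L/200\ \text{ on }\mathcal S_N,\qquad |\beta_\ell|\ge b_n\ \text{ on }\mathcal S_{LN},
$$

*and every estimator of $\mathcal S_{LN}$ has worst-case error probability at least $1/2-o(1)$.*

If $s\gg n^{(2d-1)/(2d+1)}\ln n$, one can take $b_n\gg(\ln n/n)^r$, which exceeds every constant multiple of the threshold. The critical sparsity is therefore $n^{(2d-1)/(2d+1)}$ up to logarithms, or $n^{3/5}$ when $d=2$.

## 4 Implementation

Both stages are finite-dimensional convex programs. By Taylor's formula with integral remainder, (5) is finite exactly when $w$ is orthogonal to $1$ and to the selected linear covariates, and

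$$
\langle w,X_j^a\rangle_n=I(j=\ell)\,a\,\mathrm E_nX_\ell^{a-1},\qquad j\in\widehat{\mathcal S}_N,\ 1\le a<d.
$$

Under these linear constraints,

$$
\mathrm{Bias}_\ell(w)=L\sum_{j\in\widehat{\mathcal S}_N}\int_0^1\Big|\frac{\langle w,(X_j-t)_+^{d-1}\rangle_n}{(d-1)!}-I(j=\ell)\frac{\mathrm E_n(X_\ell-t)_+^{d-2}}{(d-2)!}\Big|\,dt,
$$

where $x_+^0=I(x>0)$. Each integrand is the absolute value of a piecewise polynomial.

If no bounds $s_0,s_1$ are available, one may use $|\widehat{\mathcal S}_N|$ for both. The exact constant requires $L$ and $\sigma$. Replacing them by arbitrary positive constants changes the two terms of (6) only by constant factors. Taking $t_0=t_1$ and multiplying the right side of (7) by $\ln n$ then preserves Theorem 1(ii), with an extra factor $\ln n$ in its signal condition.

## 5 Discussion

Deciding whether a nonlinear effect has a linear part has its own signal scale. Theorems 1 and 2 determine that scale exactly, for each marginal density and in the presence of polynomially many dependent nuisance functions.

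Our optimality claims concern this decision and the sparsity range in which its threshold holds. The first-stage conditions (C1) and (C6) are sufficient, and we do not claim that they are optimal. Any consistent three-way selector can replace (4) without changing the second-stage proof. We treat $d$ as known. The minimax rate beyond the critical sparsity is not determined here.

## Appendices

## A. An Example for the SMILE Estimator

This appendix uses the definitions and assumption labels of LWN. Their Assumption (A5) places no restriction on the initial slope of a purely nonlinear component.

**Proposition A.1.** *Let $Y=X-X^3+\varepsilon$, with $X$ uniform on $[-1,1]$, independent standard normal errors and no other covariates. Take $N_n\asymp n^{1/3}$, and set all penalty parameters in both SMILE steps equal to $\sqrt n$. Then LWN's Assumptions (A1)–(A6) hold and the component is purely nonlinear, but $\Pr(\hat\beta=0)\to0$.*

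*Proof.* Put $\phi(x)=x-x^3$, so that $\mathrm E\phi'(X)=0$. With $H=2/(N_n+1)$, LWN's basis is $B_J=H^{-1/2}(I_J-I_{J-1})$, where $I_J$ indicates a cell. If $g=\sum\gamma_JB_J$, then $\int_{-1}^xg=-H^{1/2}\gamma_J$ at the $J$th knot. Thus $H|\boldsymbol\gamma|$ is a discrete $L_2$ norm of the antiderivative of $g$. Define $\Psi\ge0$ by

$$
\Psi(t)^2=\int_{-1}^1\Big[\int_{-1}^x\{\phi(y)-ty\}\,dy\Big]^2dx=\frac4{15}\Big\{\Big(t-\frac37\Big)^2+\frac1{147}\Big\}.
$$

Let bars denote cell averages. In either step, let $m=\beta x+g$ be a minimizer and put $V=n\|m-\phi\|_n^2$. The fits lie in a space of dimension $N_n+1$. Comparison with $(0,\bar\phi)$ therefore gives

$$
V+\mathrm{pen}(\beta,g)=O_P\{N_n+nH^2+\mathrm{pen}(0,\bar\phi)\}. \tag{A.1}
$$

Empirical and population norms are equivalent on piecewise linear functions with probability tending to one, as in Lemma B.2. If $V=o_P(n)$, it follows that $\beta\bar x+g\to\phi$ in $L_2$ in probability. Hence

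$$
H|\boldsymbol\gamma|=\Psi(\beta)+o_P(1+|\beta|). \tag{A.2}
$$

Consider the competitor $(3/7,\ g+(\beta-3/7)\bar x)$. It satisfies (A.2) with $3/7$ in place of $\beta$, and its fit differs from $m$ by $(3/7-\beta)(x-\bar x)$. If $\beta=O_P(1)$, the residual sum of squares changes by $O_P(n^{1/3}+n^{1/6}V^{1/2})$.

In the first step, (A.1) is $O_P(n^{5/6})$. Thus $H|\tilde{\boldsymbol\gamma}|=O_P(1)$, and (A.2) gives $\tilde\beta=O_P(1)$. The competitor changes the residual sum of squares by $O_P(n^{7/12})$ and the slope penalty by $O_P(n^{1/2})$. The spline penalty has scale $\sqrt n/H\asymp n^{5/6}$. Minimality forces $\tilde\beta\to3/7$ and $H|\tilde{\boldsymbol\gamma}|\to\Psi(3/7)$ in probability. There are no inactive covariates, so (A5) and (A6) hold with $r_{nj}=n$. Assumptions (A1)–(A4) are immediate.

In the adaptive step, (A.1) gives $V=O_P(n^{1/2})$. If $\hat\beta=0$, the penalty is

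$$
\sqrt n\{\Psi(0)/\Psi(3/7)+o_P(1)\}=\sqrt n\{\sqrt{28}+o_P(1)\}.
$$

The competitor has penalty $\sqrt n\{2+o_P(1)\}$ and changes the residual sum of squares by only $O_P(n^{5/12})$. Hence $\Pr(\hat\beta=0)\to0$. $\square$

## B. Technical Details

The constants $d,L,M,\sigma,C_0,\kappa$ are fixed. Positive constants $c,C$ may depend on them and may change between lines. We abbreviate "with probability tending to one" to "w.h.p."

### B.1 Technical Assumptions

A *term* is a multiple of some $Z_k$ or a square-integrable function of some $X_\ell$. A sum of terms contains at most one term for each covariate.

**(C2)** (*Errors*) The error is independent of the covariates, and $\mathrm Ee^{t\varepsilon}\le e^{\sigma^2t^2/2}$ for all real $t$.

**(C3)** (*Component functions*) Each $\phi_\ell$ lies in $\mathcal W(L)$ and satisfies $\|\phi_\ell''\|_\infty\le M$, where $M\ge L$.

**(C4)** (*Covariates*) For constants $C_0>1$ and $0<\kappa<1$, we have $|Z_k|\le C_0$, $\mathrm{Var}(Z_k)\ge\kappa$ and $C_0^{-1}\le f_\ell\le C_0$. Every sum of at most $As$ terms satisfies

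$$
\kappa\sum_j\mathrm{Var}(v_j)\le\mathrm{Var}\Big(\sum_jv_j\Big)\le\kappa^{-1}\sum_j\mathrm{Var}(v_j).
$$

**(C5)** (*Dependence at high frequencies*) Let $\eta_{k,n}$ be the supremum of $|\mathrm{Corr}\{u(X_\ell),v\}|$ over all $\ell$, all $u$ orthogonal in $L_2(f_\ell)$ to polynomials of degree at most $k$, and all sums $v$ of at most $s$ terms not involving $X_\ell$. Then $\lim_{k\to\infty}\limsup_n\eta_{k,n}=0$.

**(C6)** (*First-stage tuning*)

$$
sN\ln^2(2sN)\ln(pN)=o(n),\qquad \lambda_n\ge A\Big\{\sqrt{\frac{N+\ln p}{n}}+N^{-d}\Big\},\qquad \tau_n\ge A\sqrt s\,\lambda_n.
$$

The variance inequality in (C4) plays the role of the eigenvalue bound in LWN's Lemma E.1. We state it as an assumption because marginal conditions alone allow $X_1=X_2$, in which case the structure is not identifiable.

To illustrate the design conditions, let $\mathbf G$ be a standardized Gaussian vector whose correlation matrix has eigenvalues in $[\kappa,\kappa^{-1}]$. Let $X_\ell=F_\ell^{-1}\{\Phi(G_\ell)\}$, where $F_\ell$ is the distribution function of $f_\ell$, and let each $Z_k$ be a function of its own further coordinate. Assume the marginal bounds in (C4). The variance inequality is then Corollary 2 of Guo and Zhang (2022).

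For (C5), the multiple correlation of $G_\ell$ with the other coordinates is at most $\sqrt{1-\kappa}$. If $v$ does not involve $X_\ell$ and $\|v\|\le1$, the $j$th Hermite coefficient of $\mathrm E(v\mid G_\ell)$ is at most $(1-\kappa)^{j/2}$ in absolute value. These conditional expectations therefore lie in a fixed compact subset of $L_2$. They can be approximated, uniformly over that set, by Lipschitz functions of $\Phi(G_\ell)=F_\ell(X_\ell)$. Since $F_\ell$ is $C_0$-Lipschitz, they can also be approximated uniformly by polynomials in $X_\ell$. This gives (C5).

### B.2 Selection properties of the group LASSO estimator

**Proposition B.1.** *Under (C1)–(C4) and (C6), w.h.p. $\widehat{\mathcal S}_z=\mathcal S_z$, $\widehat{\mathcal S}_{PL}=\mathcal S_{PL}$ and $\widehat{\mathcal S}_N=\mathcal S_N$.*

*Proof.* Let $\mathbf D$ consist of $p+1$ groups: the constant $1$, the variables $Z_k-\mathrm EZ_k$, and the vectors $\mathbf B(X_\ell)-\mathrm E\mathbf B(X_\ell)$. Centering only reparametrizes the intercept in (4). The coordinates of $\mathbf D$ are bounded. For every $N$, (C4) gives

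$$
c|\theta|\le\|\theta^\top\mathbf D\|\le C|\theta| \tag{B.1}
$$

whenever $\theta$ has at most $As$ nonzero groups besides the intercept.

Let $|\theta|_{2,1}$ be the sum of the group norms, and let $\mathcal C=\{\theta:|\theta|_{2,1}\le8\sqrt s\,|\theta|\}$. Take $A$ to be an integer. Order the groups of $\theta\in\mathcal C$ by decreasing norm and divide them into batches of size $As$. The norms of all batches after the first sum to at most $|\theta|_{2,1}/\sqrt{As}\le8A^{-1/2}|\theta|$. For large $A$, (B.1) therefore extends to $\mathcal C$ with new constants.

In particular, $|\theta|_1\le C\sqrt{sN}\,\|\theta^\top\mathbf D\|$ on $\mathcal C$. Lemma B.3 and (C6) show that w.h.p.

$$
c|\theta|\le\|\theta^\top\mathbf D\|_n\le C|\theta|\qquad\text{for all }\theta\in\mathcal C. \tag{B.2}
$$

Vectors supported on one group belong to $\mathcal C$. Condition on the covariates, and use (C2) with a $1/2$-net of each group's unit sphere. On (B.2),

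$$
\Pr\Big(\max_j|\mathrm E_n\mathbf D_j\varepsilon|>\lambda_n/2\ \Big|\ \text{covariates}\Big)\le2(p+1)5^{dN}e^{-cn\lambda_n^2}\to0.
$$

Let $\theta_0$ contain $\boldsymbol\alpha$, the coefficients $\mathbf b_{0\ell}=\int\phi_\ell\mathbf B$, and the intercept $\mathrm EY$. Then $Y=\theta_0^\top\mathbf D+R+\varepsilon$. By Lemma B.1, $R$ is a sum of at most $s$ centered terms, each bounded by $CN^{-d}$. Thus $\mathrm ER^2\le CsN^{-2d}$ and $\mathrm{Var}(\|R\|_n^2)\le Cs^3N^{-4d}/n$. Since $s=o(n)$, w.h.p. $\|R\|_n^2\le s\lambda_n^2$.

Put $\theta=\tilde\theta-\theta_0$. Comparing (4) at $\tilde\theta$ and $\theta_0$ yields

$$
\tfrac12\|\theta^\top\mathbf D\|_n^2+\lambda_n|\theta|_{2,1}\le2\|R\|_n^2+4\lambda_n\sqrt{s+1}\,|\theta|.
$$

If $|\theta|>\sqrt s\lambda_n$, the right side is at most $8\sqrt s\lambda_n|\theta|$. Then $\theta\in\mathcal C$ and (B.2) applies. In either case $|\theta|\le C\sqrt s\lambda_n$.

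By (C6) and Lemma B.1, the errors in $\tilde\alpha_k$, $\nu(\tilde{\mathbf b}_\ell^\top\mathbf B)$ and $\sqrt{12}|\tilde{\mathbf b}_\ell|$ are all smaller than $\tau_n$. For affine $\phi_\ell$ we have $\sqrt{12}|\mathbf b_{0\ell}|=|\beta_\ell|$. The result follows from (C1). $\square$

### B.3 Proofs of Theorem 1 and Corollary 1

*Proof of Theorem 1.* By Proposition B.1, the procedure agrees w.h.p. with the one that uses the true $\mathcal S_z,\mathcal S_{PL},\mathcal S_N$ in Section 2.3. We analyse the latter, whose weights are independent of the errors. Define the empirical modulus

$$
\hat\omega_\ell=\sup\{\mathrm E_nu_\ell'(X_\ell):m\in\mathcal M(2L),\ \|m\|_n\le\delta_n\}.
$$

Theorem 3(i) gives $\omega_\ell(\delta_n)\ge cn^{-r}$. Hence $\delta_n$ and $n^{-1/2}\ln n$ are $o\{\omega_\ell(\delta_n)\}$, uniformly in $\ell$.

*Step 1: $\inf_wQ_\ell(w)\le\hat\omega_\ell$.* Assume $\hat\omega_\ell<\infty$. Regard each $m$ as its list of coefficients and components, and put $\rho(m)=\max_j\|u_j^{(d)}\|_\infty/(2L)$. On pairs $(m,y)$ with $y\in\mathbb R^n$, consider the seminorm $\max\{\rho(m),\|y\|_n/\delta_n\}$.

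On the subspace where $y$ is the vector of sample values of $m$, the functional $\mathrm E_nu_\ell'$ has norm $\hat\omega_\ell$. By the Hahn–Banach theorem it has an extension $\Lambda(m)+\langle w,y\rangle_n$ with the same norm. Therefore

$$
\sup_{\rho(m)\le1}|\Lambda(m)|+\delta_n\|w\|_n\le\hat\omega_\ell.
$$

Since $\Lambda(m)=\mathrm E_nu_\ell'-\langle w,m\rangle_n$, the left side is $Q_\ell(w)$.

*Step 2: empirical derivatives.* The Dvoretzky–Kiefer–Wolfowitz inequality states that $\Pr(\|F_{n\ell}-F_\ell\|_\infty>x)\le2e^{-2nx^2}$ for the empirical distribution function $F_{n\ell}$ (Massart, 1990). A union bound and integration by parts show that w.h.p.

$$
|(\mathrm E_n-\mathrm E)u'(X_\ell)|\le\|u''\|_\infty\sqrt{\ln n/n} \tag{B.3}
$$

for all $\ell\in\mathcal S_N$ and all $u$ with Lipschitz derivative.

*Step 3: reduction to the univariate modulus.* In case (i), apply Lemma B.2 with $N_0\asymp n^{2/(2d+1)}(\ln n)^{-1/(4d)}$. By (9),

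$$
sN_0\ln n/n\to0,\qquad \sqrt s\,N_0^{-d}=o(n^{-1/2}).
$$

Thus w.h.p. every $m$ in the definition of $\hat\omega_\ell$ satisfies $\|m\|\le\{1+o(1)\}\delta_n$.

Write $m=u(X_\ell)+v$ with $u=u_\ell-\mathrm Eu_\ell$. By (C4), $\|u\|+\|v\|\le C\delta_n$. For fixed $k$, write $u=q+h$, where $q$ is the $L_2(f_\ell)$ projection of $u$ on polynomials of degree at most $k$. Then

$$
\|h\|^2=\mathrm E(hm)-\mathrm E(hv)\le\|h\|\,(\|m\|+\eta_{k,n}\|v\|),
$$

so $\|h\|\le\{1+C\eta_{k,n}+o(1)\}\delta_n$, with $C$ independent of $k$.

Equivalence of norms on polynomials gives $\|q'\|_\infty+\|q^{(d)}\|_\infty\le C_k\delta_n$. Hence $h\in\mathcal W\{2L+o(1)\}$. Rescaling $h$ in (3) gives

$$
\mathrm Eu'(X_\ell)\le\{1+C\eta_{k,n}+o(1)\}\,\omega_\ell(\delta_n)+C_k\delta_n.
$$

Lemma B.1 gives $\|u''\|_\infty\le C$, so (B.3) applies. Choose $k$ large using (C5). Then w.h.p.

$$
\hat\omega_\ell\le(1+\epsilon/2)\,\omega_\ell(\delta_n)\qquad\text{for all }\ell\in\mathcal S_N. \tag{B.4}
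$$

In case (ii), take $N_0$ to be of order $n/(s\ln n)$ with a small constant. Lemma B.2 and (C4) give $\|u\|\le C(\delta_n+\Delta_n)$. By (3) and (B.3), w.h.p.

$$
\hat\omega_\ell\le C\,\omega_\ell(\delta_n+\Delta_n)\qquad\text{for all }\ell\in\mathcal S_N. \tag{B.5}
$$

*Step 4: classification.* By (5), (C3) and (B.3), for large $n$,

$$
|\hat\beta_\ell-\beta_\ell|\le\mathrm{Bias}_\ell(\hat w_\ell)+|\langle\hat w_\ell,\varepsilon\rangle_n|+n^{-1/2}\ln n.
$$

Given the covariates, the middle term exceeds $\sigma t\|\hat w_\ell\|_n/\sqrt n$ with probability at most $2e^{-t^2/2}$. Use $t=t_0$ on $\mathcal S_{PN}$ and $t=t_1$ on $\mathcal S_{LN}$. The union of these exceptional events has probability tending to zero.

Outside that union, (7) fails on $\mathcal S_{PN}$. It holds for $\ell\in\mathcal S_{LN}$ whenever

$$
|\beta_\ell|>Q_\ell(\hat w_\ell)+2n^{-1/2}\ln n.
$$

Step 1, together with (B.4) or (B.5), verifies this inequality. $\square$

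*Proof of Corollary 1.* Write $\phi_\ell$ as an affine function plus $u$, where $\|u\|_2=\nu(\phi_\ell)$. Then $g_\ell=u-\mathrm Eu-(\mathrm Eu')(x-\mathrm EX_\ell)$. If $\nu(\phi_\ell)\le1$, Lemma B.1 gives $\|g_\ell\|\le C\nu(\phi_\ell)^{1-1/d}$. So $\nu(\phi_\ell)$ is bounded below on $\mathcal S_N$.

Let $e_n=s^{1+1/(2d)}\ln^2(2s)\ln p/n$ and take $N\asymp e_n^{-1/2}s^{1/(2d)}$. The first requirement of (C6) holds, and taking equality in the other two gives $\tau_n\to0$. Thus (C1) holds. Considering $s\le\sqrt n$ and $s>\sqrt n$ separately shows that $\Delta_n\to0$. Apply Theorem 1(ii) with $t_0=t_1=\ln n$, and use Theorem 3(i). $\square$

### B.4 Proof of Theorem 2

Choose $\eta>0$ such that $\sqrt{1-\eta}>(1+\eta)(1-\epsilon/2)$. Fix $k$ with $\limsup_n\eta_{k,n}<\eta$. Let $\delta$ be as in either part of the theorem. All remainders below are uniform in $\ell\le s_0+s_1$.

*Construction.* Take a function feasible in (3) with average derivative at least $\omega_\ell(\delta)-\delta$. Subtract its $L_2(f_\ell)$ projection on polynomials of degree at most $k+1$. Then add a multiple of the orthonormal polynomial of degree $k+1$ so that the norm is exactly $\delta$. These operations add a polynomial whose derivatives are all $O(\delta)$.

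Multiply the result by $1-\epsilon/2$ and call it $h_\ell$. It is orthogonal to polynomials of degree at most $k$. Since $\delta=o\{\omega_\ell(\delta)\}$, for large $n$,

$$
\|h_\ell\|=(1-\epsilon/2)\delta,\qquad \|h_\ell^{(d)}\|_\infty\le(2-\epsilon)L+o(1),\qquad \mathrm Eh_\ell'\ge(1-\epsilon)\,\omega_\ell(\delta).
$$

Define

$$
\phi_\ell^\pm(x)=\pm\tfrac12h_\ell(x)+\tfrac12(\mathrm Eh_\ell')(x-\mathrm EX_\ell)+\frac{\epsilon L}{8}\{(x-\mathrm EX_\ell)^2-\mathrm{Var}(X_\ell)\}.
$$

The slopes of $\phi_\ell^+$ and $\phi_\ell^-$ are $\mathrm Eh_\ell'$ and $0$. Both functions satisfy (C3); when $d\ge3$, this uses $\|h_\ell''\|_\infty\to0$ from Lemma B.1. Since $\nu(x^2)=180^{-1/2}$, both have nonlinearity at least $\epsilon L/200$ for large $n$.

For each $S\subset\{1,\dots,s_0+s_1\}$ of size $s_1$, use $\phi_\ell^+$ on $S$ and $\phi_\ell^-$ on its complement. All these models belong to $\Theta(\delta)$.

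*Part (ii).* Two models that differ by one exchange of indices have Kullback–Leibler divergence $n\|h_j-h_\ell\|^2/(2\sigma^2)\le2t^2$. By the Bretagnolle–Huber inequality, every test has error probability at least $e^{-2t^2}/4$ under one of them.

*Part (i).* Put $T=\sqrt{2\ln s_0}+\sqrt{2\ln s_1}\to\infty$, $b=(1-\epsilon/2)T$ and $\mathbf U_\ell=\{h_\ell(X_{i\ell})/\sigma\}_{i\le n}$. By Lemma B.1, both the supremum and the second moment of $|h_jh_\ell|/\delta^2$ are at most $Cn^{1/(2d+1)}$. Bernstein's inequality and a union bound over at most $n^2$ pairs give

$$
\max_{j,\ell}|(\mathrm E_n-\mathrm E)h_jh_\ell|=o_P(\delta^2).
$$

So w.h.p. all $|\mathbf U_\ell|=\{1+o(1)\}b$, and the cosines between distinct $\mathbf U_\ell$ are at most $\eta$ in absolute value. Condition on such covariates.

Let $S$ be the true set and $\mathbf e=\boldsymbol\varepsilon/\sigma$. Exchanging $j\in S$ with $\ell\notin S$ changes the log likelihood by

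$$
\mathbf e^\top\mathbf U_\ell-\mathbf e^\top\mathbf U_j-\tfrac12|\mathbf U_\ell-\mathbf U_j|^2.
$$

By Slepian's inequality, the maximum of $q$ jointly Gaussian standard normal variables with correlations at most $\eta$ stochastically dominates the maximum in the equicorrelated case. It is therefore at least $\sqrt{2(1-\eta)\ln q}-O_P(1)$. Maximizing separately over $j$ and $\ell$, the best exchange gains at least

$$
bT\sqrt{1-\eta}-(1+\eta)b^2-o_P(T^2).
$$

This is positive w.h.p. by the choice of $\eta$. Maximum likelihood thus recovers $S$ with probability tending to zero, uniformly in $S$. It is the Bayes rule for exact recovery under the uniform prior on $S$, so $\pi_n(\delta_n^*)\to0$. $\square$

### B.5 Proof of Theorem 3

*Part (i).* The upper bound follows from Lemma B.1. For the lower bound, take $u(x)=c(x-1+h)_+^d$ with $h=\delta^{2/(2d+1)}$ and $c$ small. It is feasible in (3), and $\int u'f\ge ch^d/C_0$.

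*A boundary approximation.* For $f\in\mathcal H_\gamma$, let $f_t$ be its piecewise linear interpolant on an equal partition of mesh $t\asymp\delta^{1/d}$. Then $\|f-f_t\|_\infty\le Ct^\gamma$ and $\|f_t'\|_\infty\le Ct^{\gamma-1}$. For $u$ feasible in (3), integration by parts and Lemma B.1 give

$$
\begin{aligned}
\int u'f&=u(1)f(1)-u(0)f(0)-\int uf_t'+\int u'(f-f_t)\\
&=u(1)f(1)-u(0)f(0)+O\big(\delta^{(d-1+\gamma)/d}\big).
\end{aligned} \tag{B.6}
$$

The boundary terms are $O(\delta^{2r})$. The exponent $(d-1+\gamma)/d$ exceeds $2r$ exactly when $\gamma>(d+1)/(2d+1)$.

*Part (ii).* It remains to maximize the boundary terms in (B.6). Lemma B.1 shows that $K_d<\infty$. By rescaling, every compactly supported $\psi$ on $[0,\infty)$ with Lipschitz derivative of order $d-1$ satisfies

$$
|\psi(0)|\le K_d\,\|\psi^{(d)}\|_\infty^{1-2r}\Big(\int\psi^2\Big)^r. \tag{B.7}
$$

Fix $a\in(0,1/2)$ and a smooth function $0\le\chi\le1$ with $\chi(0)=1$ that vanishes on $[a,\infty)$. By Lemma B.1, all derivatives of a feasible $u$ of order less than $d$ tend uniformly to zero. Hence $\|(\chi u)^{(d)}\|_\infty\le2L+o(1)$. With $e_0=\int_0^au^2f$, (B.7) gives

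$$
f(0)|u(0)|\le\{1+o(1)+O(a^\gamma)\}K_d(2L)^{1-2r}f(0)^{1-r}e_0^r.
$$

The same bound holds at $1$ with $e_1=\int_{1-a}^1u^2f$. Since $e_0+e_1\le\delta^2$, Hölder's inequality gives

$$
f(0)^{1-r}e_0^r+f(1)^{1-r}e_1^r\le\{f(0)+f(1)\}^{1-r}\delta^{2r}.
$$

Letting $\delta\to0$ and then $a\to0$ proves the upper bound.

For the lower bound, fix a function that nearly attains $K_d$. Rescale it to a function $\psi$ with $\|\psi^{(d)}\|_\infty=2L$ and $\int\psi^2=(1-a)\delta^2/\{f(0)+f(1)\}$. Its support shrinks to $0$, so $u(x)=\psi(1-x)-\psi(x)$ is feasible for small $\delta$. Substitute this $u$ in (B.6), and then let $a$ and the approximation error for $K_d$ tend to zero.

*Part (iii).* The upper bound follows from (B.6). For small $c$, the Weierstrass density

$$
f(x)=1+c\sum_{j\ge0}2^{-j\gamma}\cos(2\pi2^jx)
$$

belongs to $\mathcal H_\gamma$. Choose $J$ with $2^J\le\delta^{-1/d}<2^{J+1}$. For small $c'$, the function $u(x)=c'\delta\sin(2\pi2^Jx)$ is feasible, and

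$$
\int u'f=\pi cc'\delta\,2^{J(1-\gamma)}\asymp\delta^{(d-1+\gamma)/d}.\qquad\square
$$

### B.6 Proof of Theorem 4

*Construction.* Put

$$
q=s-1,\qquad N=\lceil n^{2/(2d+1)}\rceil,\qquad a=\sqrt q\,N^{-d},\qquad h=a^{2/(2d+1)}.
$$

Then $h\to0$, $qh\to\infty$ and $a^2\asymp sn^{-4r}$. Let $\rho\to0$ so slowly that $\rho^2a^{2r}/b_n\to\infty$.

Let $W(x)=h^{-1/2}W_0\{(1-x)/h\}$, where $W_0$ is smooth on $[0,\infty)$, vanishes on $[1,\infty)$, and satisfies $W_0(0)>0$, $\int W_0=0$ and $\int W_0^2=1$. Let $\psi$ be smooth and supported inside $(0,1)$, with $|\psi|\le1$, $\int\psi=0$ and $c_\psi=\int\psi^2>0$. For signs $\xi_{jk}\in\{-1,1\}$, put

$$
\psi_k(x)=\psi(Nx-k),\qquad H_j=\sum_{k=0}^{N-1}\xi_{jk}\psi_k,\qquad 2\le j\le s.
$$

Let $X_1$ be uniform. Given $X_1$, let $X_2,\dots,X_s$ be independent with densities $1+\rho q^{-1/2}W(X_1)H_j(x)$. These are positive for large $n$, and all marginals are uniform. Any other covariates are independent of everything else.

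For centered terms $v_j$ and distinct $j,j'\ge2$,

$$
\mathrm{Cov}(v_1,v_j)=\frac{\rho}{\sqrt q}\int v_1W\int v_jH_j,\qquad \mathrm{Cov}(v_j,v_{j'})=\frac{\rho^2}{q}\int v_jH_j\int v_{j'}H_{j'}.
$$

By Cauchy–Schwarz, $|\mathrm{Var}(\sum v_j)-\sum\mathrm{Var}(v_j)|\le2\rho\sum\mathrm{Var}(v_j)$. This gives (C4). By polarization it also gives $\eta_{0,n}\le C\rho$, and hence (C5).

Under hypothesis 0, take $\phi_j(x)=(L/4)\{(x-1/2)^2-1/12\}$ for $j\le s$. Under hypothesis 1, add

$$
m_\xi=\rho^2c_\psi a\,W(X_1)-\rho N^{-d}\sum_{j=2}^sH_j(X_j).
$$

Each added component has derivatives of orders $0,\dots,d$ bounded by $C\rho$. So (C3) and the lower bound on $\nu$ hold. With uniform marginals, $\beta_j=\phi_j(1)-\phi_j(0)$. Thus $\mathcal S_{LN}=\emptyset$ under hypothesis 0. Under hypothesis 1, $\mathcal S_{LN}=\{1\}$ and $\beta_1\asymp\rho^2a^{2r}\gg b_n$.

Give the signs the uniform prior. It suffices to show that the two mixtures have total variation distance $o(1)$.

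The covariates have the same law under both mixtures. Given the covariates, the signs are independent, because the likelihood factorizes over $(j,k)$. Write $\bar\xi$ for their conditional mean. The vector of sample values of $m_\xi$ is

$$
\bar{\mathbf m}-\mathbf G(\xi-\bar\xi),\qquad G_{i,(j,k)}=\rho N^{-d}\psi_k(X_{ij}),
$$

where $\bar{\mathbf m}$ is its conditional mean. We bound the two parts in turn.

*The conditional mean.* Put $\theta_i=\rho q^{-1/2}W(X_{i1})$ and $\bar H_{ij}=\sum_k\bar\xi_{jk}\psi_k(X_{ij})$. Then

$$
\bar m_i=\rho N^{-d}\sum_{j=2}^s(c_\psi\theta_i-\bar H_{ij}).
$$

Given the first column of the design, the summands are independent, identically distributed and centered. Hence $\mathrm E|\bar{\mathbf m}|^2\le\rho^2qN^{-2d}\sum_i\mathrm E\bar H_{i2}^2$.

Since $\int\psi=0$, the cell labels of the $X_{ij}$, $j\ge2$, are independent and uniform, and are independent of the signs and the first column. Condition on the labels and the first column. Let $I_k$ be the set of observations with $X_{i2}$ in cell $k$. Their rescaled positions have density $p_\pm=\prod_{i\in I_k}\{1\pm\theta_i\psi(y_i)\}$, according to the sign $\xi_{2k}$. Subadditivity of squared Hellinger distance over products gives, conditionally,

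$$
\mathrm E\bar\xi_{2k}^2=\int\frac{(p_+-p_-)^2}{2(p_++p_-)}\le\int(\sqrt{p_+}-\sqrt{p_-})^2\le2\sum_{i\in I_k}\theta_i^2.
$$

Multiplying by $|I_k|$, summing over $k$ and averaging gives $\sum_i\mathrm E\bar H_{i2}^2\le2n\rho^2q^{-1}(1+n/N)$. Therefore

$$
\mathrm E|\bar{\mathbf m}|^2\le C\rho^4n^2N^{-2d-1}\le C\rho^4\to0. \tag{B.8}
$$

*The fluctuation.* Let $\Gamma=\mathbf G^\top\mathbf G/\sigma^2$. The $(i,i')$ entry of $\mathbf G\mathbf G^\top$ is bounded in absolute value by $\rho^2N^{-2d}$ times the number of columns in which observations $i$ and $i'$ share a cell. For $i\ne i'$ that number is Binomial$(q,1/N)$. Since $q\le n$ and $d\ge2$,

$$
\mathrm E\|\Gamma\|_F^2\le C\rho^4N^{-4d}\big(nq^2+n^2q/N+n^2q^2/N^2\big)\le C\rho^4\to0. \tag{B.9}
$$

Given the covariates, let $z,z'$ be independent copies of $\xi-\bar\xi$, and let $g$ be a standard normal vector. The coordinates of $z$ are independent and centered, with ranges of length 2. Apply Hoeffding's lemma twice. When $\|\Gamma\|_F<1$, the chi-squared divergence of the law of $\boldsymbol\varepsilon-\mathbf Gz$ from that of $\boldsymbol\varepsilon$ satisfies

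$$
1+\chi^2=\mathrm Ee^{z^\top\Gamma z'}\le\mathrm Ee^{|\Gamma z'|^2/2}=\mathrm Ee^{g^\top\Gamma z'}\le\mathrm Ee^{|\Gamma g|^2/2}=\det(I-\Gamma^2)^{-1/2}.
$$

By (B.9), the right side tends to one in probability. The shift by $\bar{\mathbf m}$ adds at most $|\bar{\mathbf m}|/\sigma$ to the conditional total variation distance, and this is $o_P(1)$ by (B.8). Bounded convergence completes the proof. $\square$

### B.7 Technical Lemmas

Let $\Pi_N$ be the orthogonal projection onto $\mathcal P_N$ in $L_2[0,1]$.

**Lemma B.1.** *If $u\in\mathcal W(2L)$, then $\|u-\Pi_Nu\|_\infty\le CN^{-d}$. If also $\|u\|_2\le C\delta$ with $0<\delta\le1$, then*

$$
\|u^{(j)}\|_\infty\le C'\delta^{2(d-j)/(2d+1)}\quad(0\le j\le d),\qquad \|u'\|_2\le C'\delta^{1-1/d}.
$$

*Proof.* On an interval $I$ of length $t$, the $j$th derivative of $u$ is within $Ct^{d-j}$ of that of its Taylor polynomial of degree $d-1$. Equivalence of norms on polynomials, after rescaling, gives the first claim and

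$$
\sup_I|u^{(j)}|\le C\{t^{-j-1/2}\|u\|_{L_2(I)}+t^{d-j}\}.
$$

Take $t=\delta^{2/(2d+1)}$ for the sup-norm bounds. For the last bound, square the case $j=1$, integrate over $I$, and sum over an equal partition of mesh $t\asymp\delta^{1/d}$. $\square$

**Lemma B.2.** *Assume (C4), and form $\mathcal M(2L)$ from the true active sets. Let $N_0$ be a power of two such that $b=sN_0\ln n/n$ is below a small constant. Then w.h.p.*

$$
\|m\|\le(1+C\sqrt b)\|m\|_n+C\sqrt s\,N_0^{-d}\qquad\text{for all }m\in\mathcal M(2L).
$$

*Proof.* Let $N_k=2^kN_0$ for $0\le k\le K$, where $n\le N_K<2n$. Let $V_k$ be spanned by $1$, the active linear covariates, and the functions in $\mathcal P_{N_k}$ of $X_j$, $j\in\mathcal S_N$. Its dimension is at most $Cn^2$. By (B.1) and boundedness of the basis, $\|v\|_\infty^2\le CsN_k\|v\|^2$ on $V_k$. A vector $\mathbf e$ formed from an $L_2(P)$-orthonormal basis of $V_k$ therefore satisfies $|\mathbf e|^2\le CsN_k$.

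We use the matrix Bernstein inequality (Tropp, 2012) in the following form. If $\mathbf e\in\mathbb R^q$, $\mathrm E\mathbf e\mathbf e^\top=I$ and $|\mathbf e|^2\le B$, then with probability at least $1-2qe^{-x}$,

$$
\|\mathrm E_n\mathbf e\mathbf e^\top-I\|_{\rm op}\le C\big(\sqrt{Bx/n}+Bx/n\big).
$$

Take $x=4\ln n$ and a union bound over the $O(\ln n)$ levels. Then w.h.p.

$$
\|v\|\le(1+C\sqrt b)\|v\|_n\ \text{ on }V_0,\qquad \|v\|_n\le C2^{k/2}\|v\|\ \text{ on each }V_k. \tag{B.10}
$$

For $m\in\mathcal M(2L)$, put $R_{jk}=u_j-\Pi_{N_k}u_j$ and

$$
m_k=m-\sum_{j\in\mathcal S_N}\{R_{jk}(X_j)-\mathrm ER_{jk}(X_j)\}\in V_k.
$$

Lemma B.1 and (C4) give $\|m-m_k\|\le C\sqrt sN_k^{-d}$. Since $N_0\le n/s$, they also give $\|m-m_K\|_\infty\le Csn^{-d}\le C\sqrt sN_0^{-d}$. Apply (B.10) to each $m_k-m_{k-1}$ to obtain

$$
\|m-m_0\|_n\le C\sum_{k=1}^K2^{k/2}\sqrt s\,N_k^{-d}+C\sqrt s\,N_0^{-d}\le C\sqrt s\,N_0^{-d}.
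$$

The first inequality of (B.10), applied to $m_0$, and the triangle inequality finish the proof. $\square$

The last lemma is a special case of Theorem 1.1 of Brugiapaglia et al. (2021).

**Lemma B.3.** *Let $\mathbf D\in\mathbb R^q$ have coordinates bounded by a constant, and let $k\ge1$. If $n\ge Ck\ln(eq)\ln^2(2k)$, then with probability at least $1-2e^{-cn/k}$,*

$$
\tfrac12\le\|\theta^\top\mathbf D\|_n^2\le\tfrac32
$$

*for all $\theta$ with $\|\theta^\top\mathbf D\|=1$ and $|\theta|_1\le\sqrt k$.*
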